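# Worst-Case Finite-Particle Convergence Rates for Stein Variational Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well Stein variational gradient descent (SVGD) approximates *every* target on $\mathbb R^d$ from *one* set of $n$ initial particles. For sub-Gaussian targets with Lipschitz score, the best guarantee of this kind was a kernel Stein discrepancy of order $1/\sqrt{\log\log n}$. We show that, with the Gaussian kernel, a single i.i.d. sample serves all such targets at the rate $n^{-1/(d+4)}$, and that every kernel with enough bounded derivatives attains the rate $1/\log n$. We also prove lower bounds that hold in every round. For $d\ge2$, in the worst case over initial distributions, the first exponent cannot be improved beyond $1/d$ and the second rate is optimal.

## 1 Introduction

Stein variational gradient descent [SVGD, 1] moves $n$ particles so that their empirical measure approximates a target distribution $P$ on $\mathbb R^d$. Once the initial particles are fixed, the method (Algorithm 1) is deterministic. Its error is usually measured by the kernel Stein discrepancy [KSD, 2–4].

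> **Algorithm 1** ($n$-particle SVGD [1])
>
> **Input:** target density $p$, kernel $k$, step sizes $(\epsilon_r)_{r\ge0}$, points $x_1,\dots,x_n$. Set $x_i^0=x_i$.
>
> **For** $r=0,1,\dots$, set $x_i^{r+1}=x_i^r+\epsilon_rv_r(x_i^r)$ for all $i$, where
> $$v_r=\tfrac1n\textstyle\sum_{j=1}^n\big[k(x_j^r,\cdot)\nabla\log p(x_j^r)+\nabla_1k(x_j^r,\cdot)\big].$$
>
> **Output:** the measures $\mu_r^n=\frac1n\sum_i\delta_{x_i^r}$.

The early convergence theory [5–7] treats infinitely many particles. Shi and Mackey [8] gave the first finite-particle rate, $1/\sqrt{\log\log n}$, by comparing Algorithm 1 with that limit. Their argument is deterministic: initial particles that are close to a density in Wasserstein distance work for all targets at once. They asked whether SVGD has a nontrivial minimax lower bound, which targets are hardest, and which common assumptions permit a much faster rate.

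Later progress has relied mainly on randomness. Banerjee et al. [9] tracked the entropy of the joint law of the particles and obtained the rate $n^{-1/2}$, and Liu et al. [10] weakened their assumptions. These results fix the target and then average over the initial particles. They do not show that any one set of particles is good for a whole class of targets. Other work modifies the algorithm [11, 12], starts near the target [13], or compares time averages of the particle system and its limit [14]. To our knowledge, the rate of [8] has remained the best that is uniform over their class of targets, and no corresponding lower bound was known.

In this work, we address the three questions of [8] in this uniform setting. Draw the particles i.i.d. from a distribution of bounded relative entropy, and then take the worst target. For $d\ge2$, our bounds on the error of the best iterate are as follows, with the lower bounds taken in the worst case over the initial distribution.

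| Kernel | Upper bound (Theorem 3) | Lower bound (Theorem 4) |
|---|---|---|
| Gaussian | $n^{-1/(d+4)}$ | $n^{-1/d}(\log n)^{-(d+1)/2}$ |
| Matérn | $1/\log n$ | $1/\log^2n$ |
| Worst case under Assumption 2 | $1/\log n$ | $1/\log n$ |

The upper bounds make no comparison with infinite-particle SVGD. Theorem 1 bounds the error by a target-free quantity, the *expansion* of the initial particles. Theorem 2 bounds the expansion, using a covering estimate for long compositions of analytic maps. The lower bounds come from targets that hold a fraction of the particles near a ridge of the potential forever.

## 2 Notation and Assumptions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, $\mu(f)=\int f\,d\mu$, $W_1$ for the 1-Wasserstein distance, and $\mathcal N$ for the standard Gaussian distribution on $\mathbb R^d$. The kernel $k$ has reproducing kernel Hilbert space $\mathcal H$, and $b_t=\sum_{r<t}\epsilon_r$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and the constants in the assumptions.

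**Assumption 1** (Sub-Gaussian target with Lipschitz score). *The target lies in the class $\mathcal P=\mathcal P(L,\sigma)$ of distributions with a positive differentiable density $p$, an $L$-Lipschitz score $s_p=\nabla\log p$, and $P(e^{|\cdot|^2/\sigma^2})\le2$.*

**Assumption 2** (Bounded kernel derivatives). *The derivatives $\partial_x^\alpha\partial_y^{\alpha'}k(x,y)$ with $|\alpha|,|\alpha'|\le2$ are continuous and bounded.*

These are essentially the assumptions of [8], without their decay condition on the kernel. Polynomial rates will require more.

**Assumption 3** (Analytic kernel). *We have $k(x,y)=\int e^{i\langle\omega,x-y\rangle}dS(\omega)$ for a measure $S$ with $\int e^{2h|\omega|}dS(\omega)<\infty$ for some $h\in(0,1]$.*

**Assumption 4** (Localized kernel). *The measure $S$ has a density bounded by a multiple of $(1+|\omega|^2)^{-(d+1)}$.*

Gaussian kernels satisfy Assumptions 2–4, and inverse multiquadric kernels satisfy Assumptions 2 and 3. Appendix A checks this and shows that there is a constant $\kappa$ for which the *size* $[g]=\kappa\|g\|_{\mathcal H^d}$ of any $g\in\mathcal H^d$ obeys

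$$\max\{\sup|g|,\ \sup\|\nabla g\|_{\rm op},\ \operatorname{Lip}(\nabla g)\}\le[g]\quad\text{under Assumption 2},\tag{1}$$

$$g\text{ is holomorphic with }|g|\le[g]\text{ on }\{\zeta\in\mathbb C^d:|\operatorname{Im}\zeta|<h\}\quad\text{under Assumption 3},\tag{2}$$

$$\|g\|_{W^{d+1,2}(\mathbb R^d)}\le C[g]\quad\text{under Assumption 4}.\tag{3}$$

We set $\theta=h/5$, with $h=1$ when Assumption 3 is not in force.

**Definition 1** (Kernel Stein discrepancy [2–4]). *Let $\mathcal T_Pg=\langle s_p,g\rangle+\nabla\cdot g$ and $\mathrm{KSD}_P(\mu)=\sup_{\|g\|_{\mathcal H^d}\le1}\mu(\mathcal T_Pg)$.*

The reproducing property gives $\mu_r^n(\mathcal T_Pg)=\langle v_r,g\rangle_{\mathcal H^d}$, so $\mathrm{KSD}_P(\mu_r^n)=\|v_r\|_{\mathcal H^d}$.

**Definition 2** (Transport maps and expansion). *For $\ell\ge1$, let $\mathcal F_\ell$ be the set of finite compositions*
$$\Phi=(\mathrm{id}+g_t)\circ\cdots\circ(\mathrm{id}+g_1)\quad\text{with}\quad g_r\in\mathcal H^d,\quad[g_r]\le\theta,\quad\textstyle\sum_r[g_r]\le\ell.$$
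*The expansion of a probability measure $\mu$ with finite mean is*
$$\Gamma_\ell(\mu)=\sup_{\Phi\in\mathcal F_\ell}\mu(J_\Phi),\qquad J_\Phi(x)=\log\det\nabla\Phi(x)-|\Phi(x)|.$$

By (1), each $\Phi\in\mathcal F_\ell$ is an orientation-preserving diffeomorphism of $\mathbb R^d$. Hence

$$\int e^{J_\Phi(x)}dx=Z:=\int e^{-|y|}dy.\tag{4}$$

We also use two elementary bounds for $d\times d$ matrices with $\|M\|_{\rm op},\|M'\|_{\rm op}\le\frac12$:

$$\begin{gathered}\log\det(I+M)\ge\operatorname{tr}M-d\|M\|_{\rm op}^2,\\|\log\det(I+M)-\log\det(I+M')|\le2d\|M-M'\|_{\rm op}.\end{gathered}\tag{5}$$

## 3 KSD Error and Expansion

Our first result reduces the analysis of SVGD to a property of the initial particles alone.

**Theorem 1** (Expansion controls KSD error). *Suppose Assumption 2 holds. Let $\ell\ge1$ and $B\ge\max\{1,\Gamma_\ell(\mu_0^n),\mu_0^n(|\cdot|^2)\}$. For every $P\in\mathcal P$, all step sizes $0\le\epsilon_r\le c/B$, and every $t$ with $b_t>0$,*
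$$\min_{r<t}\mathrm{KSD}_P(\mu_r^n)\le C\Big(\sqrt{B/b_t}+B/\ell\Big).$$

The first term is the familiar error of infinite-particle SVGD. The proof, in Section 6, evaluates the descent computation of [5–7] at the particles themselves. A large KSD then forces the transport map to expand volume around the particles, and $\Gamma_\ell$ limits how long this can continue.

The entropy argument of [9] also measures volume, but in $\mathbb R^{nd}$ and for one target. We instead regard the fields $v_r$ as given and use the $d$-dimensional Jacobian, as Han and Liu [15] do to compute importance weights.

The constants are uniform over $\mathcal P$ because of the following lemma, proved in Appendix B.

**Lemma 1** (Target envelope). *Every $P\in\mathcal P$ satisfies $|s_p(x)|\le C(1+|x|)$ and*
$$-C(1+|x|^2)\le\log p(x)\le C-2|x|.$$

## 4 Expansion of the Initial Particles

We next ask how large $\ell$ can be while the expansion stays bounded.

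**Theorem 2** (Expansion bounds). *Suppose Assumption 2 holds. Let $\ell\ge1$, $\mathrm{KL}(\nu\|\mathcal N)<\infty$, and $f=d\nu/d\mathcal N$.*

*(a) For any initial particles,*
$$\Gamma_\ell(\mu_0^n)\le\log Z+\mathrm{KL}(\nu\|\mathcal N)+3d\,e^{2\ell}\,W_1(\mu_0^n,\nu).$$

*(b) Let $\lambda=2d+2$ under Assumption 3, or $\lambda=d+4$ under Assumptions 3 and 4. If $x_1,\dots,x_n$ are i.i.d. from $\nu$, then with probability at least $1-e^{-n}$,*
$$\Gamma_\ell(\mu_0^n)\le\mu_0^n(\log f)+C\big(1+\mu_0^n(|\cdot|)+\ell^\lambda/n\big).$$

*(c) If $d=1$ and $x_i=i/n$, then $\Gamma_\ell(\mu_0^n)\le2+11\ell^2/n$.*

Maps in $\mathcal F_\ell$ can stretch distances exponentially in $\ell$, which explains the factor $e^{2\ell}$ in (a). Part (b) rests on the fact that, for analytic kernels, these maps can nevertheless be described with polynomially many bits. The following lemma is proved in Section 7.

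**Lemma 2** (Covering the transport maps). *Under the assumptions of Theorem 2(b), there is a set $\mathcal F_\ell'\subset\mathcal F_\ell$ with $\log|\mathcal F_\ell'|\le C\ell^\lambda$ such that every $\Phi\in\mathcal F_\ell$ has a $\Phi'\in\mathcal F'_\ell$ with*
$$|J_\Phi(x)-J_{\Phi'}(x)|\le C(1+|x|)\quad\text{for all }x\in\mathbb R^d.$$

**Proof of Theorem 2.** The density of $\mathcal N$ is at most one, so (4) gives

$$\nu\big(e^{J_\Phi-\log f}\big)\le Z\quad\text{for all }\Phi\in\mathcal F_\ell.\tag{6}$$

(a) By (6) and Jensen's inequality, $\nu(J_\Phi)\le\log Z+\mathrm{KL}(\nu\|\mathcal N)$. Every partial composition of $\Phi$ is $e^\ell$-Lipschitz. The chain rule, (1), and (5) therefore give $\operatorname{Lip}(J_\Phi)\le(2d\ell+1)e^\ell\le3de^{2\ell}$, and the claim follows.

(b) We use the standard union bound for likelihood ratios; see, e.g., [16]. By (6), independence, and Markov's inequality, with probability at least $1-e^{-n}$ every $\Phi'\in\mathcal F'_\ell$ satisfies
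$$\mu_0^n(J_{\Phi'}-\log f)\le\log Z+1+n^{-1}\log|\mathcal F_\ell'|.$$
Now apply Lemma 2.

(c) Each factor of $\Phi$ is increasing, and the gaps between consecutive particles always sum to at most $1+2\ell$. A factor $\mathrm{id}+g$ multiplies the length of a gap $[x,x']$ by $1+g'(\xi)$ for some $\xi\in[x,x']$, and
$$|\log(1+g'(\xi))-\log(1+g'(x))|\le2[g](x'-x).$$
Let $\delta_i=\Phi(x_{i+1})-\Phi(x_i)$. Summing over gaps and factors gives
$$\textstyle\sum_{i<n}\log\nabla\Phi(x_i)\le\sum_{i<n}\log(n\delta_i)+2\ell(1+2\ell).$$
Let $\pi_i$ be the integral of $e^{-|y|}$ over $[\Phi(x_i),\Phi(x_{i+1})]$. Then $\sum_i\pi_i\le2$ and $\pi_i\ge\delta_ie^{-|\Phi(x_i)|-\delta_i}$. Thus $\log(n\delta_i)-|\Phi(x_i)|\le n\pi_i+\delta_i$. Since $J_\Phi(x_n)\le2\ell$, we obtain
$$\textstyle\sum_iJ_\Phi(x_i)\le2n+(1+2\ell)^2+2\ell\le2n+11\ell^2.\qquad\blacksquare$$

## 5 Worst-case Convergence Rates for SVGD

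Theorems 1 and 2 combine to give our main upper bound.

**Theorem 3** (One sample serves every target). *Suppose Assumption 2 holds. Fix $K\ge0$ and $\delta\in(0,1)$, and draw $x_1,\dots,x_n$ i.i.d. from any $\nu$ with $\mathrm{KL}(\nu\|\mathcal N)\le K$. Set*
$$\ell_n=\begin{cases}\log n&\text{in general},\\ n^{1/(2d+2)}&\text{under Assumption 3},\\ n^{1/(d+4)}&\text{under Assumptions 3 and 4}.\end{cases}$$
*For $n\ge C$, with probability at least $1-\delta$,*
$$\min_{r<t}\mathrm{KSD}_P(\mu_r^n)\le C\big(b_t^{-1/2}+\ell_n^{-1}\big)$$
*simultaneously for all $P\in\mathcal P$, all step size sequences in $[0,c]$, and all $t$ with $b_t>0$. Here $c$ and $C$ may also depend on $K$ and $\delta$.*

**Proof.** The variational formula for relative entropy gives $\nu(|\cdot|^2)\le4K+2d\log2$. Since $u\log u\ge-1/e$, we also have $\nu((\log f)_+)\le K+1$. By [17, Thm. 1], applied with moment order $7/4$, the moment bound implies $\mathbb EW_1(\mu_0^n,\nu)\le Cn^{-1/(d+2)}$.

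By Markov's inequality, with probability at least $1-\delta/2$ each of
$$\mu_0^n(|\cdot|^2),\qquad\mu_0^n(\log f),\qquad n^{1/(d+2)}W_1(\mu_0^n,\nu)$$
is at most $C$. In the general case, apply Theorem 2(a) with $\ell=(\log n)/(2d+4)$. In the other cases, apply Theorem 2(b) with $\ell=\ell_n$. Then $\Gamma_\ell(\mu_0^n)\le C$ on an event of probability at least $1-\delta$ that involves neither the target nor the step sizes. Theorem 1 completes the proof. $\blacksquare$

We note three consequences.

First, Gaussian-kernel SVGD can be derandomized at polynomial cost in fixed dimension. For each accuracy $\varepsilon$, one list of $O(\varepsilon^{-(d+4)})$ points reaches KSD at most $\varepsilon$ within $O(\varepsilon^{-2})$ rounds for every $P\in\mathcal P$. The bound of [8] requires $\exp(\exp(O(\varepsilon^{-2})))$ points. When $d=1$, Theorems 1 and 2(c) give the rate $n^{-1/2}$ from an explicit grid under Assumption 2 alone.

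Second, the target may depend on the initial particles, and the step sizes may be chosen from the trajectory by any rule with values in $[0,c]$.

Third, the proofs use only (1)–(3) and the reproducing property in each round. The kernel may therefore be chosen adaptively from any family with common constants, provided the KSD in each round is computed with that round's kernel. Gaussian kernels with bandwidth in a fixed compact subset of $(0,\infty)$ are an example.

We now turn to lower bounds. Let $M(t)=(1+t+t^2/3)e^{-t}$, and consider $k(x,y)=\phi(|x-y|)$ for

- the **Gaussian** kernel, $\phi(t)=e^{-t^2/2}$;
- the **Matérn** kernel, $\phi(t)=M(t)$;
- the **tapered Matérn** kernel, $\phi(t)=M(t)e^{-t^2/2}$.

All three satisfy Assumption 2 and the kernel assumptions of [8].

**Theorem 4** (Lower bounds for SVGD). *Let $d\ge2$ and $\gamma\ge0$, and let $k$ be one of these kernels. There are constants $L_0,\sigma_0$ depending only on $d$, a constant $c>0$ depending only on $(d,\gamma)$, and distributions $\nu_n$ with $\mathrm{KL}(\nu_n\|\mathcal N)\le1$ for which the following holds.*

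*Draw $x_1,\dots,x_n$ i.i.d. from $\nu_n$. With probability tending to one, for every sequence $(\epsilon_r)$ in $[0,1]$ with $\epsilon_0\ge n^{-\gamma}$, some $P\in\mathcal P(L_0,\sigma_0)$ with a smooth density satisfies*
$$\inf_{r\ge0}\mathrm{KSD}_P(\mu_r^n)\ge c\cdot\begin{cases}n^{-1/d}(\log n)^{-(d+1)/2}&\text{(Gaussian)},\\(\log n)^{-2}&\text{(Matérn)},\\(\log n)^{-1}&\text{(tapered Matérn)}.\end{cases}$$
*The same bound holds for every weighted average of the iterates.*

Thus the first rate in Theorem 3 is optimal under its assumptions, and the best exponent for the Gaussian kernel lies in $[\frac1{d+4},\frac1d]$. Moreover, the fixed-target rate $n^{-1/2}$ of [9, 10] cannot be made uniform over targets. This is so for the Matérn kernels when $d\ge2$ and for the Gaussian kernel when $d\ge3$.

The hard targets, constructed in Section 8, have a Gaussian potential except near one remote saddle. A small fraction of the particles starts very close to the stable subspace of that saddle. We alter the score at those particles so that the first step places them on a trajectory that never escapes.

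## 6 Proof of Theorem 1: Expansion controls KSD error

Write $D_r=\mathrm{KSD}_P(\mu_r^n)$, and let $\Phi_t$ be the composition of the maps $\mathrm{id}+\epsilon_rv_r$ for $r<t$. Then $x_i^t=\Phi_t(x_i)$. Call $t$ *good* if $[\epsilon_rv_r]\le\theta$ for all $r<t$ and $\sum_{r<t}[\epsilon_rv_r]\le\ell$. The index $0$ is good, and $\Phi_t\in\mathcal F_\ell$ whenever $t$ is good.

Because the score is Lipschitz,

$$\log p(x+u)\ge\log p(x)+\langle s_p(x),u\rangle-\tfrac L2|u|^2.\tag{7}$$

Suppose $t$ is good and $r<t$. Using (1), (5), (7), and $\mu_r^n(\mathcal T_Pv_r)=D_r^2$, we find for small enough $c$ that
$$\begin{aligned}&\mu_r^n\big(\log\det(I+\epsilon_r\nabla v_r)\big)+\mu_{r+1}^n(\log p)-\mu_r^n(\log p)\\&\qquad\ge\epsilon_rD_r^2-(d+\tfrac L2)\kappa^2\epsilon_r^2D_r^2\ \ge\ \tfrac12\epsilon_rD_r^2.\end{aligned}$$
Sum over $r<t$. The chain rule and Lemma 1 give
$$\begin{aligned}\tfrac12\textstyle\sum_{r<t}\epsilon_rD_r^2&\le\mu_0^n(\log\det\nabla\Phi_t)+\mu_t^n(\log p)-\mu_0^n(\log p)\\&\le\mu_0^n(J_{\Phi_t})-\mu_t^n(|\cdot|)+CB.\end{aligned}$$
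Hence every good $t$ satisfies

$$\tfrac12\textstyle\sum_{r<t}\epsilon_rD_r^2+\mu_t^n(|\cdot|)\le C_1B.\tag{8}$$

By (1), Lemma 1, and (8), $D_t\le\kappa(\mu_t^n(|s_p|)+d)\le C_2B$. So $[\epsilon_tv_t]\le\theta$ if $c\le\theta/(\kappa C_2)$. Cauchy–Schwarz and (8) also give
$$\textstyle\sum_{r\le t}[\epsilon_rv_r]\le\kappa\sqrt{2C_1Bb_t}+\theta.$$
Consequently, $t+1$ is good whenever $t$ is good and $b_t\le b^\star:=\ell^2/(8\kappa^2C_1B)$.

Now fix any $t$ with $b_t>0$. Let $t'$ be the first index with $b_{t'}>b^\star$ if one exists up to time $t$, and let $t'=t$ otherwise. Then $t'$ is good and $b_{t'}\ge\min(b_t,b^\star)$. By (8),
$$\min_{r<t}D_r^2\le\frac{2C_1B}{\min(b_t,b^\star)}.\qquad\blacksquare$$

## 7 Proof of Lemma 2: Covering the transport maps

Fix one representation $(g_1,\dots,g_t)$ of each $\Phi\in\mathcal F_\ell$. The *orbit* of $x$ consists of $x$ and its images under the partial compositions. We assign each $\Phi$ a signature from a finite set and show that the signature nearly determines $J_\Phi$.

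**Blocks.** Group consecutive factors into blocks, closing a block as soon as its total size reaches $\theta$. Each block has total size at most $2\theta$. After padding with identity maps,
$$\Phi=\Psi_T\circ\cdots\circ\Psi_1,\qquad T=\lceil\ell/\theta\rceil+1.$$
Since $2\theta<h/2$, (2) shows that each block $\Psi$ is holomorphic on $\{|\operatorname{Im}\zeta|<h/2\}$, with $|\Psi-\mathrm{id}|\le1$ there. On $\mathbb R^d$ we have $\|\nabla\Psi-I\|_{\rm op}\le e^{2\theta}-1\le\frac12$, and Cauchy's estimates give $\operatorname{Lip}(\nabla\Psi)\le C$.

**Labels.** Partition $\mathbb R^d$ into unit lattice cubes. For each cube $Q$, we can give every block one of $\exp(CT^{d+1})$ labels so that blocks with the same label satisfy

$$|\Psi-\Psi'|\le e^{-T}\quad\text{and}\quad\|\nabla\Psi-\nabla\Psi'\|_{\rm op}\le e^{-T}\quad\text{on }Q.\tag{9}$$

This is the classical entropy bound for analytic functions [18], and we recall the argument. A polydisc with real center and radius $h'=h/(4\sqrt d)$ lies in the strip. The Taylor coefficients $c_\alpha$ of $\Psi-\mathrm{id}$ at its center therefore satisfy $h'^{|\alpha|}|c_\alpha|\le1$. Record the $O(T^d)$ normalized coefficients of degree at most $CT$ to precision $e^{-CT}$. This determines $\Psi$ to within $ce^{-T}$ on the polydisc of radius $h'/2$. Cauchy's estimates then give (9) on the polydisc of radius $h'/4$, and $O(1)$ such polydiscs cover $Q$.

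**Active cubes.** Without Assumption 4, call every cube *active*. With Assumption 4, let $Q^+$ be the cube of side $3$ concentric with $Q$, and call $Q$ active if
$$A_Q:=\sum_r\sup_{Q^+}\big(|g_r|+\|\nabla g_r\|_{\rm op}\big)>\tfrac12.$$
The Sobolev embedding on each $Q^+$, the bounded overlap of these cubes, and (3) give
$$\sum_Q\sup_{Q^+}\big(|g_r|+\|\nabla g_r\|_{\rm op}\big)^2\le C[g_r]^2.$$
By Minkowski's inequality, $\sum_QA_Q^2\le C\ell^2$. So at most $C\ell^2$ cubes are active in this case.

Suppose an orbit contains a point $\bar x$ of an inactive cube $Q$. We claim that the whole orbit lies within $1/2$ of $\bar x$. Argue by induction forward and backward in time from $\bar x$. Every step has length at most $\theta\le1/5$, so the next point in either direction lies in $Q^+$. The steps joining it to $\bar x$ then have total length at most $A_Q\le1/2$, as claimed. By (5), the starting point $x$ of such an orbit satisfies

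$$\big|J_\Phi(x)+|x|\big|\le d+\tfrac12.\tag{10}$$

**Signatures.** The signature of $\Phi$ records which of the $O(\ell^d)$ cubes meeting $\{|x|\le2\ell\}$ are active, and the labels of all $T$ blocks on those active cubes. Without Assumption 4, the logarithm of the number of signatures is at most
$$C\ell^d\,T^{d+2}\le C\ell^{2d+2}.$$
With Assumption 4, it is at most
$$C\ell^2\log(2\ell)+C\ell^2\,T^{d+2}\le C\ell^{d+4}.$$
Let $\mathcal F'_\ell$ contain one map for each signature that occurs.

**Comparison.** Let $\Phi$ and $\Phi'$ have the same signature. By (1) and (5), both $J_\Phi(x)$ and $J_{\Phi'}(x)$ are within $(2d+1)\ell$ of $-|x|$. This proves the lemma for $|x|>\ell$.

Now let $|x|\le\ell$, so that both orbits stay in $\{|x|\le2\ell\}$. If both visit inactive cubes, (10) suffices. Otherwise one orbit, by symmetry that under $\Phi$, visits only active cubes. Let $\xi_j$ and $\xi_j'$ be the images of $x$ after $j$ blocks of $\Phi$ and $\Phi'$. Applying (9) at $\xi_{j-1}$ gives
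$$|\xi_j-\xi'_j|\le e^{-T}+\tfrac32|\xi_{j-1}-\xi'_{j-1}|,$$
so $|\xi_j-\xi_j'|\le2(3/(2e))^T$ for all $j$. By (9) and the Lipschitz bound on $\nabla\Psi'_j$,
$$\|\nabla\Psi_j(\xi_{j-1})-\nabla\Psi_j'(\xi'_{j-1})\|_{\rm op}\le C(3/(2e))^T.$$
The chain rule and (5) now yield $|J_\Phi(x)-J_{\Phi'}(x)|\le CT(3/(2e))^T\le C$. $\blacksquare$

## 8 Proof of Theorem 4: Lower bounds for SVGD

In this section, $n$ is sufficiently large and constants may depend on $\gamma$. Let $\beta=1$ for the Matérn kernel and $\beta=2$ for the other two kernels. With $\psi(t)=-\phi'(t)/t$, Appendix A gives

$$\frac{\phi(t)}{3(1+t)}\le\psi(t)\le2\phi(t),\qquad0<\phi(t)\le\min\big(1,2e^{-t^\beta/2}\big).\tag{11}$$

For the Gaussian kernel, set $q=d-1$ and $\Lambda=An^{1/d}\log n$. For the other kernels, set $q=1$ and $\Lambda=A\log n$. Here $A$ is a large constant depending only on $(d,\gamma)$. Define
$$R=\Lambda^{1/\beta},\qquad\eta=e^{-2\Lambda},\qquad\Delta=n^{-\gamma-2},\qquad\tau=n^{-\gamma-5}.$$
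Write points as $x=(z,y)\in\mathbb R^q\times\mathbb R^{d-q}$, and let $x^\star=(z^\star,0)=10Re_1$. Fix a smooth radial cutoff $\chi$ with values in $[0,1]$ that equals one on $\{|x|\le\frac12\}$ and is supported in $\{|x|<1\}$.

### 8.1 The targets

With $\chi_0(x)=\chi((x-10e_1)/2)$, let
$$U(x)=(1-\chi_0(x))\frac{|x|^2}2+\chi_0(x)\Big(50+\frac{|z-10e_1|^2-|y|^2}2\Big),\qquad V_0(x)=R^2U(x/R).$$
The Hessian of $V_0$ is bounded independently of $R$, and $V_0(x)\ge|x|^2/3$. Moreover,

$$-\nabla V_0(x)=\begin{cases}-x&\text{if }|x|\le8R,\\(z^\star-z,\ y)&\text{if }|x-x^\star|\le R.\end{cases}\tag{12}$$

Given points $x_i=(z_i,y_i)$, $i\in\mathcal I$, at mutual distance at least $2\tau$, and vectors $u_i\in\mathbb R^{d-q}$ with $|u_i|\le\tau$, define $P_u\propto e^{-V_u}$ by
$$V_u(x)=V_0(x)-\sum_{i\in\mathcal I}\chi\Big(\frac{x-x_i}\tau\Big)\langle u_i,y-y_i\rangle.$$
The summands have disjoint supports, absolute value at most one, and Hessians bounded by a constant depending only on $d$. Thus $P_u$ has a uniformly Lipschitz score and a density at most $Ce^{-|x|^2/3}$. It follows that $P_u\in\mathcal P(L_0,\sigma_0)$ for constants depending only on $d$. The perturbation adds $(0,u_i)$ to the score at $x_i$.

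### 8.2 A confinement estimate

For any configuration of $n$ particles, write $t_{ij}=|x_i-x_j|$, $k_{ij}=\phi(t_{ij})$, and $\psi_{ij}=\psi(t_{ij})$. The SVGD velocity is
$$v(x_i)=\frac1n\sum_j\big[k_{ij}s_p(x_j)+\psi_{ij}(x_i-x_j)\big].$$
Let $\rho=(8\log n)^{1/\beta}$. By (11), $t\phi(t)\le1/n$ for $t\ge\rho$. Since $k_{ii}=1$, this gives $\sum_jk_{ij}t_{ij}\le(\rho+1)\sum_jk_{ij}$. Set $a=2(L_0+2)(\rho+1)$. For every $L_0$-Lipschitz score, we conclude that

$$v(x_i)=w_i\big(s_p(x_i)+\omega_i\big),\qquad w_i=\frac1n\sum_jk_{ij}\in\Big[\frac1n,1\Big],\qquad|\omega_i|\le\frac a2.\tag{13}$$

We take $A$ large enough that $R\ge2a$.

### 8.3 The initial particles

Let $x^\circ=(z^\circ,0)=x^\star+ae_1$, and define
$$\mathcal B=x^\circ+[0,\Delta]^q\times[0,\eta/n]^{d-q},\qquad\nu_n=(1-m)\mathcal N+m\operatorname{Unif}(\mathcal B).$$
By convexity of relative entropy,
$$\mathrm{KL}(\nu_n\|\mathcal N)\le m\big(\log(1/\operatorname{vol}\mathcal B)+CR^2\big)\le CmR^2.$$
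Choose $m=c_0/R^2$, with $c_0\le1$ small enough that this is at most one.

Let $\mathcal I$ index the particles drawn from the second component, and call these particles *marked*. Let $N=|\mathcal I|$, and let $G=(k_{ij})_{i,j\in\mathcal I}$ be their initial Gram matrix.

**Lemma 3** (Typical samples). *If $A$ is large enough, the following hold with probability tending to one:*

1. *$mn/2\le N\le2mn$;*
2. *every unmarked particle has norm at most $a$;*
3. *the marked particles are at mutual distance at least $2\tau$;*
4. *$G\succeq e^{-\Lambda}I$.*

**Proof.** The first claim holds because $mn\to\infty$, and the second follows from the Gaussian tail bound. A union bound on first coordinates shows that the third fails with probability at most $2n^2\tau/\Delta=2/n$.

For the fourth, it suffices to find $f_i\in\mathcal H$ with $f_i(x_j)=\mathbb 1\{i=j\}$ for $i,j\in\mathcal I$ and $\sum_i\|f_i\|_{\mathcal H}^2\le e^\Lambda$. Indeed, every $b\in\mathbb R^N$ then satisfies $b_i=\langle\sum_jb_jk(x_j,\cdot),f_i\rangle_{\mathcal H}$, so $|b|^2\le e^\Lambda b^\top Gb$.

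For the two Matérn kernels, $\mathcal H$ is the Sobolev space of order $(d+5)/2$. The functions $f_i=\chi((\cdot-x_i)/\tau)$ have norm at most $n^C$, which suffices for large $A$.

For the Gaussian kernel, condition on $\mathcal I$, assuming the first claim. The points $\zeta_i=(z_i-z^\circ)/\Delta$ are independent and uniform on $[0,1]^q$. Since $N\le2n^{1-1/d}$, the integer $D=q\lceil N^{1/q}\rceil$ is at most $Cn^{1/d}$, with $C$ independent of $A$.

The polynomials of degree at most $D$ form a space of dimension at least $N$. We may therefore choose such a polynomial $Q_i$, depending only on $(\zeta_j)_{j\ne i}$, that vanishes at those points and has $\sup_{[0,1]^q}|Q_i|=1$. The multivariate Remez inequality [19] states that any polynomial with this degree and normalization satisfies
$$\operatorname{vol}\{\zeta\in[0,1]^q:|Q_i(\zeta)|\le t\}\le4q\,t^{1/D}.$$
Hence $|Q_i(\zeta_i)|\ge n^{-2D}$ for all $i$ with probability at least $1-4q/n$.

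By Markov's inequality for derivatives of polynomials, the coefficient of $\zeta^\alpha$ in $Q_i$ has absolute value at most $(2D^2)^{|\alpha|}/\alpha!$. The functions $(x-x^\circ)^\alpha e^{-|x-x^\circ|^2/2}/\sqrt{\alpha!}$ are orthonormal in $\mathcal H$. Therefore
$$\tilde f_i(x)=Q_i\Big(\frac{z-z^\circ}\Delta\Big)e^{-|x-x^\circ|^2/2}$$
satisfies $\|\tilde f_i\|_{\mathcal H}^2\le(D+1)^q(2D^2/\Delta)^{2D}$ and $|\tilde f_i(x_i)|\ge n^{-2D}/2$. The functions $f_i=\tilde f_i/\tilde f_i(x_i)$ have norm at most $\exp(Cn^{1/d}\log n)$, which suffices for large $A$. $\blacksquare$

From now on, fix a sample with these four properties and a step size sequence as in the theorem.

### 8.4 Transverse dynamics

Let $Y$ be the $N\times(d-q)$ matrix of the $y$-coordinates of the marked particles, equipped with the Frobenius norm. Initially $|Y^0|\le\eta$.

Consider a configuration whose unmarked particles have norm at most $a$ and whose marked particles lie within $R$ of $x^\star$. By (12), a step of size $\epsilon$ for the potential $V_0$ gives

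$$Y^+=Y+\epsilon(HY+\Xi),\qquad H=\tfrac1n\big((k_{ij})_{i,j\in\mathcal I}+\mathcal L_\psi\big).\tag{14}$$

Here $\mathcal L_\psi$ is the graph Laplacian on $\mathcal I$ with weights $\psi_{ij}$, and $\Xi$ is the contribution of the unmarked particles.

Marked particles are at most $2R$ apart, so (11) gives $\mathcal L_\psi\succeq\mathcal L_k/(9R)$, where $\mathcal L_k$ has weights $k_{ij}$. The Gram matrix is positive semidefinite, and its sum with $\mathcal L_k$ is diagonal with entries at least one. Distances between marked and unmarked particles lie in $[8R,12R]$. Together with (11), these facts give

$$\frac1{9Rn}I\preceq H\preceq5I,\qquad|\Xi|\le50\sqrt n\,Re^{-4\Lambda}\le\frac\eta{9Rn}.\tag{15}$$

In particular,

$$|Y|=\eta\quad\Longrightarrow\quad\langle Y,Y^+\rangle\ge\eta^2.\tag{16}$$

Let $\Omega$ be the set of configurations satisfying
$$|x_j|\le a\ \ (j\notin\mathcal I),\qquad|z_i-z^\star|\le a-\Delta\ \ (i\in\mathcal I),\qquad|Y|\le\eta.$$
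Because $\tau<\Delta$, no particle of such a configuration lies in the support of $V_u-V_0$. A step from $\Omega$ therefore does not depend on $u$.

Such a step also preserves the first two constraints. By (12) and (13), it replaces $x_j$, or $z_i-z^\star$, by a convex combination of itself and a vector of norm at most $a/2$.

### 8.5 Choosing the target

We first show that the target can place $Y^1$ anywhere in the ball $\mathbb B=\{|Y|\le\eta\}$. Under $P_u$, the first step gives
$$Y^1(u)=Y^1(0)+\frac{\epsilon_0}nGu,$$
and $|Y^1(0)|\le7\eta$ by (14) and (15). For $W\in\mathbb B$, set
$$u(W)=\frac n{\epsilon_0}G^{-1}\big(W-Y^1(0)\big).$$
Then $|u(W)|\le8n^{1+\gamma}e^{-\Lambda}\le\tau$ provided $A\ge2\gamma+7$. So $P_{u(W)}$ is an admissible target, and it yields $Y^1=W$.

The resulting configuration depends continuously on $W$ and lies in $\Omega$. Indeed, (13) keeps the unmarked particles in their ball and gives, for marked particles,
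$$|z_i^1-z^\star|\le a+\sqrt d\,\Delta-\tfrac a2n^{-\gamma-1}\le a-\Delta.$$

It remains to find a $W$ whose trajectory never leaves $\Omega$. We use a discrete form of Ważewski's retraction argument [20]. Modify the dynamics by projecting $Y$ radially onto $\mathbb B$ after every step. The modified trajectory stays in $\Omega$. Let $F_r(W)$ be its $Y$-component in round $r$. Each $F_r:\mathbb B\to\mathbb B$ is continuous, and $F_1=\mathrm{id}$.

By (16), if $F_r(W)\in\partial\mathbb B$, then $F_{r+1}(W)\in\partial\mathbb B$ and $\langle F_r(W),F_{r+1}(W)\rangle>0$. Thus every $F_r$ maps the sphere $\partial\mathbb B$ to itself, and consecutive maps are never antipodal there. Their restrictions to the sphere are therefore all homotopic to the identity. A sphere is not contractible, so each $F_r$ has a zero in $\mathbb B$.

The modified trajectory of a zero of $F_r$ cannot have reached $\partial\mathbb B$ by round $r$, since it would have remained there. The projection has therefore not acted, and this is a true SVGD trajectory through round $r$. Consequently, the sets
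$$E_r=\{W\in\mathbb B:\text{SVGD for }P_{u(W)}\text{ lies in }\Omega\text{ in rounds }1,\dots,r\}$$
are nonempty. They are also compact and nested. Choose $W\in\bigcap_rE_r$, and set $P=P_{u(W)}$.

### 8.6 Bounding the KSD

Let $\mu$ be any iterate, including the initial one, or any weighted average of iterates. Its marked part has mass $N/n\ge m/2$ and is supported where $|z-z^\star|\le a+1$ and $|y|\le\eta$. At these support points the score is $(z^\star-z,\ y+u')$ for some $|u'|\le\tau$. The rest of $\mu$ is supported in $\{|x|\le a\}$.

*Matérn kernels.* Here $t=z-z^\star$ is a scalar. Take
$$g(x)=\chi\Big(\frac t{2R}\Big)\chi(y)\,\frac{-te_1+2y_1e_2}{1+t^2}.$$
This field vanishes for $|y|\ge1$, and its derivatives of orders $0$ through $d+5$ are bounded by $C/(1+|t|)$. Hence $\|g\|_{\mathcal H^d}\le C$. It vanishes near the unmarked particles. At the marked particles,
$$\mathcal T_Pg=\frac{t^2+2y_1(y_1+u_1')+2}{1+t^2}-\frac{1-t^2}{(1+t^2)^2}\ge1-2\eta\tau\ge\frac12.$$
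Thus $\mathrm{KSD}_P(\mu)\ge cm\ge c(\log n)^{-2/\beta}$.

*Gaussian kernel.* Here $y$ is a scalar. By covering $\{|z-z^\star|\le a+1\}$ with unit balls, we find a point $z_0$ in this set such that $\{|z-z_0|\le1\}$ carries marked mass at least $cm/a^{d-1}$. The field
$$g(x)=y\,e^{-|x-(z_0,0)|^2/2}\,e_d$$
has norm one in $\mathcal H^d$. At the marked particles,
$$\mathcal T_Pg=(1+yu')e^{-|x-(z_0,0)|^2/2},$$
which is nonnegative and is at least $c$ when $|z-z_0|\le1$. At the unmarked particles, $\mathcal T_Pg\ge-2a^2e^{-32\Lambda}$. Therefore
$$\mathrm{KSD}_P(\mu)\ge\frac{cm}{a^{d-1}}-2a^2e^{-32\Lambda}\ge c\,n^{-1/d}(\log n)^{-(d+1)/2}.\qquad\blacksquare$$

## 9 Conclusions and Limitations

Under bounded-derivative assumptions on the kernel, the optimal worst-case rate of SVGD in the uniform setting of [8] is $1/\log n$ for $d\ge2$. Analytic kernels make the rate polynomial, and for the Gaussian kernel the exponent is $1/(d+O(1))$. A single remote saddle is enough to produce the lower bounds.

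Several limitations remain. The upper bounds concern the best iterate, and we have not tracked the dependence of the constants on $d$. The Gaussian exponents $1/(d+4)$ and $1/d$ do not coincide. Theorem 4 treats step sizes fixed in advance and uses a small, $n$-dependent contamination of the standard Gaussian as its initial distribution. It does not exclude faster uniform rates for an exactly Gaussian initialization or for strongly log-concave targets. Finally, for $d\ge2$ our polynomial rates hold for most point sets, but we have no explicit construction of one. By Theorem 1, it would suffice to construct points with bounded second moment and bounded expansion at a length $\ell$ polynomial in $n$.

## A Kernel Assumptions

Under Assumption 2, each $f\in\mathcal H$ is twice continuously differentiable, and
$$|\partial^\alpha f(x)|^2\le\|f\|_{\mathcal H}^2\,\partial_x^\alpha\partial_y^\alpha k(x,y)|_{y=x}\quad\text{for }|\alpha|\le2$$
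by [21, Cor. 4.36]. This gives (1).

Under Assumption 3, each $f\in\mathcal H$ has the form $f(x)=\int e^{i\langle\omega,x\rangle}F(\omega)\,dS(\omega)$ with $\|F\|_{L^2(S)}=\|f\|_{\mathcal H}$. Cauchy–Schwarz gives (2). Under Assumption 4, Plancherel's theorem gives (3).

For a Gaussian kernel, $S$ is Gaussian, so Assumptions 2–4 hold. An inverse multiquadric $(c^2+|x-y|^2)^{-b}$ with $b,c>0$ is a mixture of the kernels $e^{-t|x-y|^2}$ with weight proportional to $t^{b-1}e^{-c^2t}$. The spectral measure of each component integrates $e^{2h|\omega|}$ to at most $2^de^{4dh^2t}$. Hence Assumption 3 holds when $4dh^2<c^2$, and Assumption 2 follows from it.

The Matérn kernel has spectral density proportional to $(1+|\omega|^2)^{-(d+5)/2}$. Tapering convolves this density with a Gaussian, which preserves it up to constant factors above and below. Both densities have finite fourth moments, so Assumption 2 holds. For both kernels, $\mathcal H$ is the Sobolev space of order $(d+5)/2$ with an equivalent norm [22, Cor. 10.13].

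Finally, the ratio $\psi(t)/\phi(t)$ equals $1$ for the Gaussian kernel, $(1+t)/(3+3t+t^2)$ for the Matérn kernel, and the sum of these for the tapered kernel. Together with $M(t)\le\min(1,2e^{-t/2})$, this proves (11).

## B Proof of Lemma 1: Target envelope

Exponentiate (7), integrate over $|u|\le1$, and apply Jensen's inequality. With Markov's inequality, this gives
$$p(x)\le C\,P(\{x':|x'-x|\le1\})\le Ce^{-(|x|-1)_+^2/\sigma^2}\le Ce^{-2|x|}.$$
Markov's inequality also gives $P(\{|x|\le2\sigma\})\ge1/2$, so $p(x_0)\ge c$ for some $|x_0|\le2\sigma$. Taking $x=x_0$ and $u=s_p(x_0)/L$ in (7) yields
$$|s_p(x_0)|^2\le2L\log\big(\sup p/p(x_0)\big)\le C.$$
The bound on $|s_p|$ now follows from the Lipschitz property. The lower bound on $\log p$ follows from (7) at $x_0$. $\blacksquare$
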